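# Rigidity of Harmonically Assisted Shortcuts to Adiabaticity in Spherical and Fast One-Dimensional Pistons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard shortcuts to adiabaticity for a quantum piston tie the stiffness $k$ of an auxiliary harmonic potential to the wall position $a$ through $k=-m\ddot a/a$. We treat $a$ and $k$ as independent controls, with $\ddot a$ and $k$ square-integrable, and ask whether any other protocol returns every level without transitions. For a disc or a ball we prove that none does, whatever the duration. For the one-dimensional piston we prove the same when the dynamical phase of the ground level is below $3\pi/2$, and at any duration when the non-analytic points of the protocol avoid explicit resonances. In these cases a moving wall alone is never an exact shortcut. We deduce that the expansion time which Stefanatos obtained under the tie is the minimum over all exact shortcuts with $|k|\le k_0$. This holds for every expansion factor in a disc or ball. In one dimension it holds for nondecreasing walls when $\hbar\sqrt{k_0/m}$ is at least the initial ground energy. Long resonant protocols in one dimension remain open.

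## 1. Introduction

A quantum heat engine or refrigerator works best when its working medium changes volume without being excited. Slow driving achieves this approximately, at the price of a low power. Shortcuts to adiabaticity achieve it exactly and in finite time [1]. Once their strength is limited they have a minimum duration, and such durations enter quantitative versions of the third law of thermodynamics [2]. A minimum computed within one family of shortcuts is a physical speed limit only if no faster shortcut exists outside the family.

For a box with a moving wall, del Campo and Boshier [3] showed that a harmonic potential of stiffness $k=-m\ddot a/a$ removes all transitions, in an interval as well as in a disc or ball. Their construction is an instance of scale-invariant driving [4]. Stefanatos [2] found the fastest member of this family under the constraint $|k|\le k_0$. The converse statements that we know of assume an ansatz. For example, a bare wall admits no shortcut *based on scaling or on the associated invariants* [1,3], because the solvable wall motions of Berry and Klein [5] cannot start and end at rest. This leaves open the possibility that excitations are created on the way and cancel at the end. For a single state such cancellations do occur: the wall alone gives exact control near eigenstates [6] and global approximate control [7].

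In this paper we prove a converse with no ansatz on the intermediate states. We assume only that the wall acceleration and the stiffness are square-integrable, and we allow them to be arbitrarily large. Section 2 formulates the problem. In Section 3 we show that an exact shortcut for all levels must satisfy $k=-m\ddot a/a$. This holds at any duration for a disc or ball. In one dimension it holds before three quarters of a revival, and more generally for nonresonant protocols. We then give conditions under which the time of [2] is the true minimum. Section 4 treats the bare wall, friction at positive temperature, and the origin of the one-dimensional threshold. Section 5 concludes.

The proof shows that the mismatch $m\ddot a+ka$ of such a shortcut is analytic in a rescaled time. Having compact support, it must vanish. The idea of obtaining analyticity from a finite-dimensional reduction comes from Hale and Raugel [8], and Laurent and Loyola [9] combined it with observability for nonlinear waves. Here we apply it to the control rather than to the state. The linear step is a trigonometric moment estimate of the kind used in bilinear control [10].

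## 2. A Piston with Two Independent Controls

### 2.1 Transitionless Protocols

A particle of mass $m$ obeys

$$
i\hbar\,\partial_t\psi=-\frac{\hbar^2}{2m}\Delta\psi+\frac12k(t)|x|^2\psi \tag{1}
$$

with Dirichlet conditions. In dimension $d=1$ the domain is $0<x<a(t)$, and for $d\ge2$ it is the ball $|x|<a(t)$. A *protocol* is a pair of real functions with

$$
a\in H^2(0,T),\quad a>0,\quad \dot a(0)=\dot a(T)=0,\quad k\in L^2(0,T). \tag{2}
$$

Thus the acceleration and the stiffness may jump, but the wall velocity may not. We put $a_0=a(0)$ and $\gamma=a(T)/a_0$.

For $d\ge2$ the angular momentum $\ell=0,1,\dots$ is conserved, and we label its sectors by $\nu=\ell+d/2-1$. For $d=1$ there is one sector, $\nu=1/2$. Let $P^\nu_{n\to n'}$ be the probability that the $n$th level of sector $\nu$ in the initial box ends in the $n'$th level of the final box. Levels always refer to the box with $k=0$. A protocol is a *shortcut* if $P^\nu_{n\to n}=1$ for all $\nu$ and $n$. The final phases are unrestricted.

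### 2.2 The Scaling Approach

We use the standard change of variables [3,5]

$$
y=\frac{\pi x}{a},\qquad s=\int_0^t\frac{\pi^2\hbar}{2ma^2}\,dt',\qquad 
\psi=\Big(\frac\pi a\Big)^{d/2}\exp\Big(\frac{im\dot a|x|^2}{2\hbar a}\Big)\phi(y,s).
$$

It turns (1) into an equation on a fixed domain,

$$
i\partial_s\phi=-\Delta\phi+w(s)|y|^2\phi,\qquad w=\frac{ma^3}{\pi^4\hbar^2}\,(m\ddot a+ka). \tag{3}
$$

Let $S=s(T)$. For $d=1$ this is the dynamical phase of the instantaneous ground level, and $S=2\pi$ is one full revival. We extend $w\in L^2(0,S)$ by zero to the real line.

We call a protocol *locked* if $w=0$ almost everywhere, that is, if $k=-m\ddot a/a$. The exponential factor above equals one at both ends, so every locked protocol is a shortcut [3].

### 2.3 The Minimum-Time Problem

Let $\gamma>1$ and $T_0=\sqrt{m/k_0}$. The main theorem of [2] states that the least duration of a *locked* protocol with $|k|\le k_0$ and expansion factor $\gamma$ is

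$$
T_*(\gamma)=T_0\left[\sinh^{-1}\sqrt{\frac{\gamma^2-1}{2}}+\sin^{-1}\left(\frac1\gamma\sqrt{\frac{\gamma^2-1}{2}}\right)\right]. \tag{4}
$$

It is attained by $k=-k_0$ followed by $k=k_0$, with an increasing wall. That result concerns only the equation $m\ddot a=-ka$, so it applies in every dimension. We remove the locking.

**Problem 1.** Determine all shortcuts $(a,k)$. Among those with $|k|\le k_0$ and a given $\gamma>1$, find the minimum duration.

## 3. From Transitionless to Locked

In sector $\nu$, equation (3) reads, up to a global phase,

$$
i\partial_s\phi=(H+w(s)V)\phi,\qquad H=-\partial_y^2+\frac{\mu}{y^2},\qquad V=y^2-\frac{\pi^2}{3},
$$

on $L^2(0,\pi)$, with $\mu=\nu^2-\frac14$. The eigenvalues of $H$ are $\lambda_n=z_n^2$, where $\pi z_n$ is the $n$th positive zero of $J_\nu$. The normalized eigenfunctions are $e_n\propto\sqrt y\,J_\nu(z_ny)$, and we choose $e_n'(\pi)>0$. For $d=1$ we have $z_n=n$.

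With $V(s)=e^{isH}Ve^{-isH}$, the propagator in the interaction picture is

$$
W(w)=\sum_{r\ge0}(-i)^r\int_{s_1<\dots<s_r}w(s_r)V(s_r)\cdots w(s_1)V(s_1)\,ds, \tag{5}
$$

and $P^\nu_{n\to n'}=|W(w)_{n'n}|^2$. We write $\hat h(\omega)=\int h(s)e^{i\omega s}ds$.

### 3.1 Spectral Estimates

The formulas (6) below are classical Bessel integrals [11]. We include their derivation.

**Lemma 1.** *Let $\nu\ge1/2$. Then*

$$
V_{n'n}=\frac{8z_nz_{n'}}{(\lambda_{n'}-\lambda_n)^2}\quad(n'\ne n),\qquad V_{nn}=\frac{2(\nu^2-1)}{3\lambda_n}, \tag{6}
$$

*and $|V_{n+j,n}|\le v_j:=7/(1+j^2)$. For fixed $K$ and $n\to\infty$, uniformly in $1/2\le\nu\le Kn^{3/4}$, we have $z_{n+1}-z_n\to1$ and*

$$
\lambda_{n+1}-\lambda_n=2n+\nu+\frac12+\frac{2\nu^4}{3\pi^4n^3}+O(n^{-1/4}). \tag{7}
$$

**Proof.** As differential expressions, $H(ye_n')=\lambda_nye_n'+2\lambda_ne_n$. Green's formula therefore gives

$$
(\lambda_n-\lambda_{n'})\langle e_{n'},ye_n'\rangle+2\lambda_n\delta_{nn'}=\pi e_n'(\pi)e_{n'}'(\pi).
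$$

Taking $n'=n$ yields $\pi e_n'(\pi)^2=2\lambda_n$. Since $[H,y^2]=-2-4y\partial_y$, the first formula in (6) follows.

Next put $A_0=\int y^2e_n^2$ and $A_1=\int y^2e_n'^2$. Multiplying the eigenvalue equation by $y^3e_n'$ and by $y^2e_n$ and integrating gives

$$
\tfrac32A_1-\pi^2\lambda_n-\tfrac\mu2=-\tfrac32\lambda_nA_0,\qquad A_1-1+\mu=\lambda_nA_0 .
$$

Eliminating $A_1$ gives the second formula.

Put $B=\mu/\pi^2\ge0$. The function $u(z)=\sqrt zJ_\nu(\pi z)$ solves $u''+\pi^2(1-B/z^2)u=0$. Sturm comparison gives $z_{n+1}-z_n\ge1$, and $\mu\ge0$ gives $z_n\ge n$. Hence $|V_{n+j,n}|\le2/j^2$ for $j\ne0$. Together with $\|V\|=2\pi^2/3$, this proves the bound $v_j$.

Now let $\nu\le Kn^{3/4}$, so that $B=O(n^{3/2})$. For $z\ge n$ and $n$ large, the function $q(z)=\sqrt{1-B/z^2}$ is nondecreasing and equals $1+O(n^{-1/2})$. By Sturm comparison,

$$
\frac1{q(z_{l+1})}\le z_{l+1}-z_l\le\frac1{q(z_l)}\qquad(l\ge n). \tag{8}
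$$

In particular $z_{n+1}-z_n\to1$. Set $\Phi(z)=z+\int_z^\infty(1-q)$, so that $\Phi'=q$. Then (8) implies

$$
|\Phi(z_{l+1})-\Phi(z_l)-1|\le2\big(q(z_{l+1})-q(z_l)\big).
$$

For fixed $\nu$, McMahon's formula [11, §15.53] says that $z_l-(l+\nu/2-1/4)\to0$ as $l\to\infty$. Summing over $l\ge n$, we obtain

$$
\Phi(z_n)=n+\frac\nu2-\frac14+O(n^{-1/2}).
$$

Since $n\le z_n\le\Phi(z_n)$, it follows that $z_n=n+O(n^{3/4})$.

By (8) again, $z_{n+1}-z_n=1/q(z_n)+O(B/z_n^3)$. Hence

$$
\lambda_{n+1}-\lambda_n=\frac{2z_n}{q(z_n)}+1+O(n^{-1/2}).
$$

Expansion in $B/z^2$ gives $z/q(z)=\Phi(z)+B^2/(3z^3)+O(B^3/z^5)$. Combining these estimates proves (7). ∎

Fix a bounded open interval $I\supset[0,S]$. Put $\delta=2$ if $d=1$, and $\delta=\pi/|I|$ if $d\ge2$. We select one level $(\nu_\alpha,n_\alpha)$ for each integer $\alpha\ge\alpha_0$. Whenever the index $\alpha$ appears, eigenvalues and matrix elements refer to sector $\nu_\alpha$.

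**Lemma 2.** *The levels can be chosen so that $n_\alpha\sim\delta\alpha/2$, $\;1/2\le\nu_\alpha=O(\alpha^{3/4})$, and*

$$
\lambda_{n_\alpha+p+1}-\lambda_{n_\alpha+p}=\delta\alpha+2p+O(1)\qquad\text{uniformly for }|p|\le n_\alpha/2. \tag{9}
$$

*For $d\ge2$ we can also arrange that*

$$
\lambda_{n_\alpha+1}-\lambda_{n_\alpha}-\delta\alpha\to0. \tag{10}
$$

**Proof.** For $d=1$ take $n_\alpha=\alpha\ge1$. For $d\ge2$ and large $\alpha$, write

$$
\delta\alpha=\frac{d-1}2+N_\alpha+\rho_\alpha,\qquad N_\alpha\in\mathbb Z,\quad 1\le\rho_\alpha<2 .
$$

Choose $\ell_\alpha\equiv N_\alpha\pmod 2$ within distance one of $\pi(3\rho_\alpha/2)^{1/4}(N_\alpha/2)^{3/4}$. Put $n_\alpha=(N_\alpha-\ell_\alpha)/2$ and $\nu_\alpha=\ell_\alpha+d/2-1$. Then

$$
2n_\alpha+\nu_\alpha+\tfrac12=\delta\alpha-\rho_\alpha,\qquad \frac{2\nu_\alpha^4}{3\pi^4n_\alpha^3}=\rho_\alpha+o(1).
$$

Both claims now follow from (7). ∎

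### 3.2 The Transition Map

Let $\mathcal X=L^2(I;\mathbb R)$. For $w\in\mathcal X$ define

$$
F(w)_{\alpha,j}=W(w)_{n_\alpha+j,\,n_\alpha},\qquad \alpha\ge\alpha_0,\quad j=1,2 .
$$

The linear part of $F$ is

$$
(Lh)_{\alpha,j}=-iV_{n_\alpha+j,\,n_\alpha}\,\hat h(\lambda_{n_\alpha+j}-\lambda_{n_\alpha}).
$$

We regard the complex sequence space $\ell^2$ as a real Hilbert space.

**Lemma 3.** *The map $F:\mathcal X\to\ell^2$ is real-analytic. For every $w\in\mathcal X$, however large, the operator $DF(w)-L$ is compact.*

**Proof.** Expand (5) over integer paths $p=(p_0,\dots,p_r)$ with $p_0=0$ and $p_r=j$. This is legitimate because $\sum v_j<\infty$. A path contributes $c_\alpha(p)\,M_p(w,\dots,w)_\alpha$, where

$$
c_\alpha(p)=(-i)^r\prod_{l=1}^rV_{n_\alpha+p_l,\,n_\alpha+p_{l-1}},\qquad 
\omega_{\alpha,l}=\lambda_{n_\alpha+p_l}-\lambda_{n_\alpha+p_{l-1}},
$$

$$
M_p(h_1,\dots,h_r)_\alpha=\int_{s_1<\dots<s_r}\prod_{l=1}^rh_l(s_l)e^{i\omega_{\alpha,l}s_l}\,ds .
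$$

Both factors are set to zero if some $n_\alpha+p_l<1$.

*Analyticity.* Let $l$ be the first index with $p_l\neq0$, and put $b=p_l$. If $n_\alpha\ge2|b|$, then (9) gives $\omega_{\alpha,l}/b=\delta\alpha+b+O(1)$. Only $O(|b|)$ indices have $n_\alpha<2|b|$. Hence every unit interval contains at most $C|b|$ of the frequencies $\omega_{\alpha,l}$, counted with multiplicity.

On a unit interval, $\sup|\hat g|^2\le2\int(|\hat g|^2+|\hat g'|^2)$. Plancherel's theorem therefore gives, for $g$ supported in $I$,

$$
\sum_\alpha|\hat g(\omega_{\alpha,l})|^2\le C|b|\,\|g\|^2 .
$$

Apply this to the integral over $s_l$, with the other variables frozen. Minkowski's inequality and Cauchy–Schwarz in the remaining $r-1$ ordered variables yield

$$
\|M_p(h_1,\dots,h_r)\|_{\ell^2}\le C|b|^{1/2}\left(\frac{|I|^{r-1}}{(r-1)!}\right)^{1/2}\prod_{l=1}^r\|h_l\|. \tag{11}
$$

Now $|c_\alpha(p)|\le\prod_l v_{p_l-p_{l-1}}$, the number $b$ is one of the steps of the path, and $\sum_j(1+|j|)^{1/2}v_j<\infty$. So the norms of the multilinear maps $c(p)M_p$, summed over all paths of length $r$, are at most $C^r/\sqrt{(r-1)!}$. This proves analyticity. It also shows that the termwise derivative converges in operator norm.

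*Compactness.* The paths with $r=1$ give $L$. It suffices to fix a path with $r\ge2$ and prove compactness of

$$
h\mapsto c(p)M_p(w,\dots,h,\dots,w). \tag{12}
$$

Suppose first that the path has a zero step. Then $c_\alpha(p)\to0$ by the diagonal formula in (6), since $\nu_\alpha/n_\alpha\to0$. So (12) is a bounded operator followed by a compact diagonal one.

Suppose next that no step is zero. By (11) and density we may assume $w\in C_c^1(I)$. Choose a variable $s_l$ that carries a factor $w$. By (9), $|\omega_{\alpha,l}|\ge\delta\alpha/2$ for large $\alpha$. Integrating by parts in $s_l$, between its two neighbours, bounds the $\alpha$th component of (12) by $C\|h\|/\alpha$. Since $\sum\alpha^{-2}<\infty$, the operator is compact. ∎

### 3.3 Rigidity

**Definition.** A set of real numbers is *resonant* if it contains either

- two distinct points whose difference is a multiple of $2\pi$, or
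- four distinct points whose differences are all multiples of $\pi/2$.

We denote by $\Sigma\subset[0,S]$ the compact set of points near which $w$, extended by zero, does not agree almost everywhere with a real-analytic function.

**Theorem 1 (Rigidity).** *Let $(a,k)$ satisfy (2), and assume one of the following:*

*(a) $d\ge2$;*

*(b) $d=1$ and $S<3\pi/2$;*

*(c) $d=1$ and $\Sigma$ is not resonant.*

*Then the protocol is a shortcut if and only if it is locked. In fact it is locked as soon as there are $C,c>0$ such that*

$$
P^\nu_{n\to n+1}+P^\nu_{n\to n+2}\le Ce^{-cn}\qquad\text{for all }\nu,n. \tag{13}
$$

**Proof.** Locked protocols are shortcuts, and shortcuts satisfy (13). So it is enough to show that (13) forces $w=0$. A resonant set has diameter at least $3\pi/2$, so (b) is a special case of (c).

In case (a) put $J=I$. In case (c) let $J\subset I$ be a nonresonant open neighbourhood of $\Sigma$. One exists, because otherwise a limit of resonant pairs or quadruples would lie in $\Sigma$. Let $Rh$ be the restriction of $h$ to $I\setminus J$.

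*Step 1: a linear estimate.* We claim that there is a compact operator $\mathcal K$ such that

$$
\|h\|\le C\big(\|Lh\|+\|Rh\|+\|\mathcal Kh\|\big),\qquad h\in\mathcal X. \tag{14}
$$

Since $L$ is bounded, it suffices to treat $h$ that vanish outside $J$. Recall that $h$ is real, so $|\hat h(-\omega)|=|\hat h(\omega)|$.

In case (a), the choice of $\delta$ and Parseval's identity give

$$
\sum_{\alpha\in\mathbb Z}|\hat h(\delta\alpha)|^2=\frac{2\pi}{\delta}\|h\|^2 .
$$

By (10), $\lambda_{n_\alpha+1}-\lambda_{n_\alpha}=\delta\alpha+\eta_\alpha$ with $\eta_\alpha\to0$. The difference

$$
\hat h(\delta\alpha+\eta_\alpha)-\hat h(\delta\alpha)=\sum_{r\ge1}\frac{(i\eta_\alpha)^r}{r!}\,\widehat{s^rh}(\delta\alpha)
$$

is a norm-convergent series of compact operators from $\mathcal X$ to $\ell^2$. Also $V_{n_\alpha+1,n_\alpha}\to2$ by Lemma 1. The finitely many omitted frequencies contribute an operator of finite rank, and (14) follows.

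In case (c), put $g(s)=\sum_{p\in\mathbb Z}h(s+2\pi p)$. As $J$ is nonresonant, $\|g\|_{L^2(0,2\pi)}=\|h\|$. Moreover, for almost every $s$ at most three of the values $g(s+p\pi/2)$, $0\le p\le3$, are nonzero. The projection of $g$ on the frequencies congruent to $2$ modulo $4$ is

$$
Qg(s)=\frac14\sum_{p=0}^3(-1)^pg(s+p\pi/2).
$$

Cauchy–Schwarz on three terms gives $\|Qg\|^2\le\frac34\|g\|^2$. Therefore

$$
\sum_{\xi\in\mathbb Z,\ \xi\not\equiv2\ (4)}|\hat h(\xi)|^2\ge\frac\pi2\|h\|^2 .
$$

The frequencies in $L$ are $2n+1$ and $4n+4$, for $n\ge1$. Together with their negatives they cover every $\xi$ in this sum except $0,\pm1,\pm4$. By (6), $V_{n+1,n}\ge16/9$ and $V_{n+2,n}\ge3/8$. This proves (14).

*Step 2: local reconstruction of the control.* By Lemma 3, (14) remains valid with $DF(w)$ in place of $L$ and another compact operator in place of $\mathcal K$. We use a standard fact: an operator that is bounded below modulo a compact operator has finite-dimensional kernel, and is bounded below if that kernel is trivial.

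Thus $(DF(w),R)$ has a finite-dimensional kernel. Choose $\chi_1,\dots,\chi_N\in C_c^\infty(I)$ such that $\Pi h=(\langle h,\chi_l\rangle)_{l\le N}$ is injective on this kernel. Then the analytic map

$$
G=(F,R,\Pi):\mathcal X\to\ell^2\times L^2(I\setminus J)\times\mathbb R^N
$$

has a derivative at $w$ that is bounded below. The target is a Hilbert space, so $DG(w)$ has a bounded left inverse $\Lambda$. The analytic inverse function theorem applies to $\Lambda\circ G$ at $w$. It gives an analytic map $\mathcal R=(\Lambda\circ G)^{-1}\circ\Lambda$, defined near $G(w)$, with

$$
\mathcal R(G(v))=v\qquad\text{for all }v\text{ near }w\text{ in }\mathcal X. \tag{15}
$$

*Step 3: translating the protocol.* For small $|\tau|$ let $w_\tau(s)=w(s-\tau)$. This is a continuous curve in $\mathcal X$. By (5), $W(w_\tau)=e^{i\tau H}W(w)e^{-i\tau H}$, so

$$
F(w_\tau)_{\alpha,j}=e^{i\tau(\lambda_{n_\alpha+j}-\lambda_{n_\alpha})}F(w)_{\alpha,j}.
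$$

The frequencies here are $O(\alpha)$ by (9), while $F(w)_{\alpha,j}$ decays exponentially in $\alpha$ by (13). Hence $\tau\mapsto F(w_\tau)$ is analytic near zero. The curve $\tau\mapsto Rw_\tau$ is analytic too. In case (a) it is zero, and in case (c) the function $w$ is analytic near the compact set $\bar I\setminus J$.

The remaining coordinates $\zeta(\tau)=\Pi w_\tau$ are smooth in $\tau$, and $\zeta_l'=\langle w_\tau,\chi_l'\rangle$. By (15),

$$
\zeta_l'(\tau)=\big\langle\mathcal R\big(F(w_\tau),Rw_\tau,\zeta(\tau)\big),\chi_l'\big\rangle,\qquad l=1,\dots,N.
$$

This is a finite system of ordinary differential equations whose right-hand side is analytic in $(\tau,\zeta)$. Thus $\zeta$ is analytic near zero. By (15) again, so is the whole curve $\tau\mapsto w_\tau\in\mathcal X$.

Suppose that $w\ne0$, and let $s_0$ be the least point of its essential support. The analytic curve $\tau\mapsto\mathbf 1_{\{s<s_0\}}w_\tau$ vanishes for $\tau\ge0$, hence also for small $\tau<0$. Then $w$ vanishes on $(s_0,s_0+|\tau|)$, which contradicts the choice of $s_0$. ∎

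### 3.4 The Minimum Time

Let $E_1=\pi^2\hbar^2/(2ma_0^2)$ be the initial ground energy of the one-dimensional piston.

**Theorem 2 (Speed limit).** *Fix $\gamma>1$ and $k_0>0$, and consider protocols satisfying (2) with $|k|\le k_0$ and expansion factor $\gamma$. The minimum duration of a shortcut equals $T_*(\gamma)$ in each of the following classes:*

*(a) all such protocols, if $d\ge2$;*

*(b) those with $\dot a\ge0$, if $d=1$ and $E_1T_0\le\hbar$;*

*(c) those with $a\ge\kappa a_0$, if $d=1$, $0<\kappa\le1$ and $E_1T_*(\gamma)\le\frac{3\pi}2\kappa^2\hbar$.*

**Proof.** The optimal locked protocol belongs to each class. Suppose that some shortcut in the class has $T<T_*(\gamma)$. It is enough to show that it is locked, since this contradicts (4).

Case (a) is Theorem 1(a). In case (c) we have $S\le E_1T/(\kappa^2\hbar)<3\pi/2$, and Theorem 1(b) applies.

In case (b) the duration may be arbitrarily long, since $\gamma$ is arbitrary. We show that a shortcut this fast must expand early, which keeps $S$ below $3\pi/2$.

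Use units with $m=a_0=T_0=1$. Then $|k|\le1$, and $\varepsilon:=E_1T_0/\hbar=\pi^2\hbar/2\le1$. Let $\psi$ start in the ground state. With $\hat p=-i\hbar\partial_x$, put

$$
X=\|x\psi\|,\qquad Y=\|\hat p\psi\|,\qquad D=\operatorname{Re}\langle x\psi,\hat p\psi\rangle .
$$

Multiplication by $y^2$ is bounded on $H^2\cap H_0^1$. So the solution of (3) is continuous with values in that space, and its time derivative is square-integrable with values in $L^2$. Integration by parts then gives, almost everywhere,

$$
\frac{d}{dt}X^2=2D,\qquad \frac{d}{dt}Y^2=-2kD-\hbar^2\dot a\,|\psi_x(a,t)|^2 .
$$

Since $|D|\le XY$ and $\dot a\ge0$, we get $\dot X\le Y$ and $\dot Y\le X$.

We have $X\le a$ and $Y(0)=\pi\hbar=2\varepsilon/\pi<1$. The wall is nondecreasing and $a\ge1$, so

$$
X(t)+Y(t)\le(t+2)\,a(t). \tag{16}
$$

At the final time the particle is in the ground state. Hence $X(T)=\gamma\sigma$, where $\sigma^2=\frac13-\frac1{2\pi^2}$. Formula (4) gives $T<T_*(\gamma)\le\ln(\sqrt2\gamma)+\pi/4$. Since $e^{-t}(X+Y)$ is nonincreasing,

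$$
X(t)+Y(t)\ge\gamma\sigma e^{t-T}\ge\frac{\sigma e^{-\pi/4}}{\sqrt2}\,e^t>\frac{e^t}{6}. \tag{17}
$$

By (16) and (17), $a(t)\ge e^t/(6(t+2))$. This lower bound exceeds one at $t=4$, and its logarithmic derivative is at least $5/6$ afterwards. So $a(t)\ge e^{5(t-4)/6}$ for $4\le t\le T$, and

$$
S=\varepsilon\int_0^T\frac{dt}{a^2}\le4+\frac35<\frac{3\pi}2 .
$$

Theorem 1(b) now shows that the protocol is locked. ∎

## 4. Results and Discussion

We first consider a bare wall, $k=0$. A locked protocol then has $\ddot a=0$, and by (2) the wall does not move. So *under any of the hypotheses of Theorem 1, no moving wall is an exact shortcut by itself.* This removes the scaling assumption from the impossibility statement in [1,3]. By (13), the transition probabilities cannot even be exponentially small in the level number. In particular, such a wall cannot act on finitely many levels while leaving all the others in place.

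The one-dimensional hypotheses are mild in practice. For a ${}^{87}$Rb atom in a box of $50\,\mu$m, $E_1/\hbar\approx1.4\ \mathrm{s}^{-1}$. Theorem 1(b) then covers every protocol with $a\ge a_0$ lasting up to three seconds. Theorem 2(b) applies to every $\gamma$ once the available trap frequency exceeds a quarter of a hertz.

Longer protocols are often covered by Theorem 1(c). If $a$ and $k$ are piecewise analytic, then $\Sigma$ is contained in the finite set of values of $s$ at the switchings and the endpoints. If they are analytic on $(0,T)$, the theorem applies unless $S$ is a multiple of $2\pi$.

The requirement on all levels is the natural one for a thermal machine. Start from a Gibbs state at positive temperature. Define the *friction* as the final mean energy minus the value it would have with unchanged populations. The nonnegativity of the friction is the known minimal work principle [12].

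**Corollary.** *Fix any positive temperature.*

*(i) Under any of the hypotheses of Theorem 1, the friction vanishes if and only if the protocol is locked.*

*(ii) Fix one of the classes of Theorem 2, a duration $T<T_*(\gamma)$, and constants $A,a_{\min}>0$. The friction has a positive lower bound over all protocols of duration $T$ in that class with $\|\ddot a\|_{L^2}\le A$ and $a\ge a_{\min}$.*

**Proof.** In one sector, let $\rho_n$ and $\rho_n'$ be the initial and final populations, and let $\mathcal E_n$ be the final energy levels. Summation by parts writes the contribution of this sector as

$$
\sum_{M\ge1}(\mathcal E_{M+1}-\mathcal E_M)\sum_{n\le M}(\rho_n-\rho_n'). \tag{18}
$$

For fixed $M$, the numbers $\theta_n=\sum_{n'\le M}P^\nu_{n\to n'}$ lie in $[0,1]$ and sum to $M$. Moreover $\sum_{n\le M}\rho_n'=\sum_n\rho_n\theta_n$. Since $\rho_n$ is strictly decreasing, the $M$th term of (18) is nonnegative. It vanishes exactly when the span of the first $M$ levels is preserved. Thus the friction vanishes exactly for shortcuts, and (i) follows from Theorem 1.

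For (ii), suppose that the friction tends to zero along a sequence of such protocols. Along a subsequence, $a$ converges in $C^1$, while $\ddot a$ and $k$ converge weakly in $L^2$. The limit belongs to the same class. The functions $w$ are bounded in $L^2$ and supported in a common bounded interval. They converge weakly to the function $w$ of the limit protocol, because

$$
\int w\chi\,ds=\frac1{2\pi^2\hbar}\int_0^Ta\,(m\ddot a+ka)\,\chi(s(t))\,dt
$$

for every continuous $\chi$.

Each matrix element of each term of (5) is the integral of $w^{\otimes r}$ against a fixed bounded kernel. The series converges uniformly along the sequence. So all transition probabilities converge, and therefore so does each term of (18). The limit has zero friction. It is thus a shortcut of duration $T<T_*(\gamma)$, contrary to Theorem 2. ∎

The bound on the cooling rate in [2] rests on the growth $T_*(\gamma)\sim T_0\ln\gamma$. In classes (a) and (b) of Theorem 2, this logarithmic cost is now established for every frictionless stroke.

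Finally, we explain why a threshold appears only in one dimension. A difference of two squares is never congruent to $2$ modulo $4$. Let $g$ be a short smooth pulse and put

$$
w(s)=\sum_{p=0}^3(-1)^pg(s-p\pi/2).
$$

Then $\hat w(\xi)=0$ for every integer $\xi\not\equiv2\pmod4$, so all first-order transition amplitudes vanish. Such a $w$ fits into any interval longer than $3\pi/2$. The threshold of Theorem 1(b) is therefore optimal for the linearized problem. We do not claim that it is optimal for the full problem. In a disc or ball, the term $2\nu^4/(3\pi^4n^3)$ in (7) moves the transition frequencies off any lattice, and no threshold remains.

## 5. Conclusion

We have shown that the relation $k=-m\ddot a/a$ is necessary for an exact shortcut when the wall acceleration and the harmonic stiffness are square-integrable. This holds at any duration in a disc or ball, and for short or nonresonant protocols in one dimension. Under the conditions of Theorem 2, the bang-bang time of [2] is consequently the speed limit over all such shortcuts. We have not decided whether an unlocked one-dimensional shortcut satisfying (2) exists when $\Sigma$ is resonant. Walls with velocity jumps and non-harmonic auxiliary potentials lie outside our hypotheses.
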